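# A SHORT PROOF OF A THEOREM OF BELLMAN IN THE SEQUENTIAL DESIGN OF EXPERIMENTS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

The question of how to divide a sequence of trials between two treatments, while learning which is better, goes back to Thompson (1933). When one of the two success probabilities is known, it is now called the one-armed bandit problem. Bradt, Johnson and Karlin (1956) studied it for finitely many trials.

Bellman (1956) treated the infinite discounted process. His main theorem says that the unknown alternative should be used when the known probability is below a critical value. It also says that a success raises this value and the optimal return, and that a failure lowers them. He proved this by an induction over successive approximations, and closed by asking for a formulation in which the inequalities for the return would be evident.

Berry and Fristedt (1979) extended the theory to regular discount sequences. Rieder and Wagner (1991) proved monotonicity in general Bayesian models by dynamic programming and the likelihood ratio order. A concise form of the inductive argument, written for conjugate priors, is given by Yu (2011, Propositions 1 and 2, Corollary 2). The proofs known to us all carry an ordering through the process, one trial at a time.

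We give a proof with no induction, coupling or successive approximation. It rests on the familiar fact that a success raises the mean of a prior distribution and a failure lowers it. We apply this fact to the prior *weighted by the expected amount of use that a policy makes of the unknown alternative*. One comparison, with the policy that never leaves that alternative, then gives the theorem.

The proof covers finite and infinite processes together, for every prior that gives mass to $(0,1)$, and bounds the gaps between critical values from below. Bellman printed his inequalities as strict throughout, although equality is forced in certain cases. We prove strictness in all the others.

In §§ 2–4 we set up the problem and recall, with proofs, its standard connection with the functional equation. The theorem is stated in § 5 and proved in § 6. In § 7 we compare the argument with earlier ones.

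## 2. FORMULATION OF THE PROBLEM

Machine I succeeds with an unknown probability $r$, and machine II with a known probability $s\in[0,1]$. Given $r$, all outcomes are independent. There are $K$ trials, $1\le K\le\infty$, and a success at trial $t=0,1,\dots$ is worth $a^t$. Here $0<a\le1$, and $a<1$ if $K=\infty$. Put

$$W=\sum_{0\le t<K}a^t,$$

so that $W=1/(1-a)$ for the infinite process.

Let $r$ have a prior distribution $F$ on $[0,1]$ which gives positive mass to $(0,1)$. In the *state* $(m,n)$, that is, after $m$ successes and $n$ failures of machine I, its distribution is

$$dF_{mn}(r)=\frac{r^m(1-r)^n\,dF(r)}{\int r^m(1-r)^n\,dF(r)}.\tag{2.1}$$

Write $b(m,n)$ and $\sigma^2(m,n)$ for the mean and variance of $F_{mn}$. The condition on $F$ is equivalent to Bellman's standing assumption that $0<b(m,n)<1$ for all $m,n$.

A *policy* selects the machine for each trial from the outcomes it has so far obtained on I. Nothing is gained by randomizing or by consulting the outcomes of II: conditioning on this independent information exhibits such a rule as a mixture of policies.

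Let $f(m,n)$ be the supremum of the expected return from $K$ trials when $r$ has distribution $F_{mn}$. Let $u(m,n)$ be the same supremum over policies that begin with I.

## 3. THE FUNCTIONAL EQUATION

Conditioning on the first outcome gives

$$u(m,n)=b(m,n)\,[1+af'(m+1,n)]+a\,[1-b(m,n)]\,f'(m,n+1),\tag{3.1}$$

where $f'$ is the optimal return from $K-1$ trials. Thus $f'=f$ if $K=\infty$, and $f'=0$ if $K=1$.

A policy that never uses I returns $sW$. Any other policy begins with a fixed number $j\ge0$ of trials on II. Move these to the end, or delete them if $K=\infty$. The new policy begins with I, and the excess of the return over $sW$ is multiplied by $a^{-j}\ge1$. Hence

$$f(m,n)=\max\,[\,u(m,n),\ sW\,].\tag{3.2}$$

## 4. EXISTENCE AND UNIQUENESS

For $K=\infty$, substituting (3.1) in (3.2) gives Bellman's equation, which we write as $f=Tf$. The following result of his serves only to identify our $f$ with the solution he studies.

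**Theorem 1.** *For $K=\infty$, $f$ is the only bounded solution of $f=Tf$, and $T^kg\to f$ uniformly for every bounded $g$.*

*Proof.* We have $0\le f\le W$ and $f=Tf$. Neither averaging nor taking a maximum with $sW$ increases distances in the supremum norm, so $\|Tg-Tf\|\le a\|g-f\|$. Both assertions follow. ∎

## 5. STATEMENT OF RESULTS

**Theorem 2.** *Under the assumptions of § 2, with $K$ finite or infinite, each state $(m,n)$ has a unique critical value $s(m,n)\in[0,1]$ such that*

$$\begin{aligned}&\text{(a)}\quad f(m,n)=sW&&\text{if and only if } s\ge s(m,n),\\ &\text{(b)}\quad f(m,n)=u(m,n)&&\text{if and only if } s\le s(m,n).\end{aligned}\tag{5.1}$$

*With $\delta=\sigma^2(m,n)/W$, we have*

$$s(m+1,n)-\delta\ \ge\ s(m,n)\ \ge\ s(m,n+1)+\delta,\tag{5.2}$$

$$f(m+1,n)\ \ge\ f(m,n)\ \ge\ f(m,n+1).\tag{5.3}$$

*Suppose that $F_{mn}$ is not a point mass. Then $s(m+1,n)>s(m,n)>s(m,n+1)$. Moreover, the first inequality in (5.3) is strict exactly when $s<s(m+1,n)$, and the second exactly when $s<s(m,n)$.*

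This is Theorem 2 of Bellman (1956), with its finite analogue and with the bound $\delta$ added. The exceptions to strictness do not appear in his statement, but they cannot be avoided. If $F_{mn}$ is a point mass, an observation leaves it unchanged. If $s$ is at least the critical value in each of two states, both returns equal $sW$ by (a).

## 6. PROOF OF THEOREM 2

All policies in this section begin with I. For such a policy, let $N(r)$ be the expectation, given $r$, of $\sum a^t$ over the trials made on I. This function does not depend on $m$, $n$ or $s$, and

$$1\le N(r)\le W.$$

Given $r$, the expected return is $rN(r)+s\,[W-N(r)]$. In state $(m,n)$ it is therefore $sW+p(x-s)$, where

$$p=\int N\,dF_{mn},\qquad x=\frac1p\int rN\,dF_{mn}.\tag{6.1}$$

Thus $p$ measures how much machine I is used, and $x$ how well it does when used. Call $(p,x)$ the *pair* of the policy in that state. Taking suprema over these pairs, we define

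$$s(m,n)=\sup x,\tag{6.2}$$

and obtain from (3.2)

$$f(m,n)=sW+\sup\ p\,\max(x-s,0).\tag{6.3}$$

Since $1\le p\le W$, the difference $u(m,n)-sW=\sup p(x-s)$ lies between $s(m,n)-s$ and $W[s(m,n)-s]$. It therefore has the sign of $s(m,n)-s$. With (3.2), this proves (5.1), which determines $s(m,n)$ uniquely.

Now fix $m,n$, and with them $b=b(m,n)$ and $\delta$. Say that $(p',x')$ *improves on* $(p,x)$ if $p'\ge p$ and $x'\ge x+\delta$.

**Lemma.** *In the list of states $(m,n+1)$, $(m,n)$, $(m+1,n)$, let $B$ immediately follow $A$. Then every pair in state $A$ is improved on by a pair in state $B$.*

*Proof.* Take any policy, and let its pairs in the three states be $(p^-,x^-)$, $(p,x)$, $(p^+,x^+)$. The probability distribution $N\,dF_{mn}/p$ has mean $x\in(0,1)$ and variance

$$v=\frac1p\int(r-x)^2N\,dF_{mn}\ \ge\ \frac1W\int(r-x)^2\,dF_{mn}\ \ge\ \delta.$$

A failure multiplies $dF_{mn}$ by $(1-r)/(1-b)$, and a success multiplies it by $r/b$. Hence (6.1) gives

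$$\begin{aligned}p^-&=p\,\frac{1-x}{1-b},&\qquad x^-&=x-\frac{v}{1-x}\ \le\ x-\delta,\\[4pt] p^+&=p\,\frac xb,& x^+&=x+\frac vx\ \ge\ x+\delta.\end{aligned}\tag{6.4}$$

*If $x\ge b$, keep the policy.* Then $p^-\le p\le p^+$, so $(p,x)$ improves on $(p^-,x^-)$, and $(p^+,x^+)$ improves on $(p,x)$.

*If $x<b$, use machine I at every trial instead.* This policy has the pair $(W,b)$ in state $(m,n)$, which improves on $(p^-,x^-)$. In state $(m+1,n)$ it has the pair $(W,b(m+1,n))$. This improves on $(p,x)$, since $b(m+1,n)\ge b+\delta$ by (6.4) with $N\equiv W$. ∎

By (6.2) and (6.3), the lemma gives $s(B)\ge s(A)+\delta$ and $f(B)\ge f(A)$. These are (5.2) and (5.3).

Finally, suppose that $F_{mn}$ is not a point mass, so that $\delta>0$ and $s(B)>s(A)$. If $s<s(A)$, only pairs with $x>s$ matter in (6.3) for state $A$. Improving such a pair raises $p(x-s)$ by at least $p\delta\ge\delta$, so $f(B)\ge f(A)+\delta$. If $s\ge s(A)$, then $f(A)=sW$, and by (5.1) $f(B)$ exceeds this exactly when $s<s(B)$. The theorem is proved. ∎

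## 7. DISCUSSION

Several ingredients are old. The expression of the critical value as a maximal ratio, here (6.2), goes back to Bradt, Johnson and Karlin (1956); see also Berry and Fristedt (1979) and Gittins (1979). The postponement argument of § 3 is standard in that literature. Describing a policy by its discounted use and reward is familiar from the achievable region method (Bertsimas and Niño-Mora, 1996). For constant $N$, the calculation (6.4) is Bellman's Cauchy–Schwarz step. What we believe to be new is the lemma, which yields both sets of inequalities from the weighted calculation and the comparison of $x$ with $b$.

The shortest inductive proof we know begins with the same calculation for constant $N$, in order to rank the means $b(m,n)$. It must then show that $T$ preserves monotonicity in $m$ and $n$, iterate, pass to the limit, and return to the functional equation to recover strictness. A standard alternative couples two posterior processes by common random numbers. It too begins by ranking the means, and must then show that the processes stay ordered and that one can imitate a policy for the other. In § 6, that opening calculation is the only one needed, and no ordering is carried through time.

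The argument also uses less structure. The lemma holds for any family of measurable functions $N$ with $1\le N\le W$ that contains the constant $W$. If (6.2) and (6.3) are taken as definitions over such a family, then (5.2), (5.3) and their strict forms remain true. For example, one may restrict the policies to those with a prescribed finite memory, for which (3.1) need not hold.

On the other hand, (6.4) depends on the likelihood of an observation being linear in $r$. We make no claim to replace the inductive method for general likelihood ratio comparisons, or for problems with several unknown machines.
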